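# How Flat Is the Flat Region? Sharp Last-Iterate Laws for Byzantine-Resilient and Biased Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Byzantine-resilient aggregation rule leaves a residual bias $\varepsilon$ in stochastic gradient descent (SGD), and the iterates are expected to settle where the gradient is $O(\varepsilon)$. We determine how large the gradient can really remain. For strongly convex objectives with condition number $\kappa$, the worst limiting gradient norm is $(1+o(1))\,\varepsilon\sqrt{\tfrac12\ln\kappa}$, compared with the standard bound $\varepsilon\sqrt\kappa$. For non-convex $C^p$ objectives in dimension $2\le d<p$, it is $\Theta(\varepsilon^{\frac23\cdot\frac{p-d}{p-1}})$. For analytic objectives, the optimal exponent is $2/3$. The last two results improve the theorem of Tadić and Doucet on biased gradient search. A single Byzantine worker attains the non-convex lower bounds against the median, the trimmed mean, Krum and the Lipschitz-inspired rule LICM. In particular, almost sure convergence to a flat region of radius $O(\varepsilon)$ fails already for a quartic polynomial in two variables.

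## I. Introduction

Large learning problems are solved by many workers that send stochastic gradients to a parameter server. Some workers may be Byzantine and send arbitrary vectors, so the server replaces the average by a robust rule such as Krum [2], the coordinate-wise median or the trimmed mean [3]. These rules limit the attackers' influence but do not remove it. The resulting algorithm is SGD with a bias that has some bounded size $\varepsilon$ and a direction chosen by an adversary.

What does such a method converge to? Yang, Zhang, Fang and Liu [1, Theorem 2] state that, for three times differentiable objectives, their LICM-SGD converges almost surely to a *flat region*, where $\|\nabla F\|$ is at most the bias bound. This is the guarantee one wants, because the deployed model is usually the last iterate.

However, visiting the flat region is different from staying in it. Inside the region the attacker controls the motion. It can carry the iterate slowly uphill and then release it down a steep slope. The relevant quantity is therefore
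$$G_\infty=\limsup_{k\to\infty}\|\nabla F(w_k)\|.$$

The main contribution of this paper is to determine the worst case of $G_\infty$ on bounded runs in dimension $d\ge2$.

| Objective | Earlier upper bound | This paper |
|---|---|---|
| Strongly convex, any dimension | $\varepsilon\sqrt\kappa$ | $(1+o(1))\,\varepsilon\sqrt{\frac12\ln\kappa}$ |
| Real analytic | $O(\varepsilon^{1/2})$ [4] | $O(\varepsilon^{2/3})$, optimal exponent |
| $C^p$, $p>d$ | $O(\varepsilon^{\frac12\cdot\frac{p-d}{p-1}})$ [4] | $\Theta(\varepsilon^{\frac23\cdot\frac{p-d}{p-1}})$ |
| $C^p$, $3\le p<d$ | No decay in $\varepsilon$ | $\Theta(1)$ |

Our technical results are as follows.

- For convex objectives, we prove a monotonicity formula that gives the logarithmic law with its exact constant. It also gives a finite-time bound for gradient descent with a constant step-size.
- For non-convex objectives, we show that a trajectory whose loss varies by at most $H$ has gradients $O((H+\varepsilon)^{2/3})$, and we construct matching examples. For one quintic polynomial, a bias exponentially small in $d$ keeps $G_\infty\ge3$.
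- We show that one Byzantine worker can realize these examples against a broad class of rules, without seeing the other messages. This disproves [1, Theorem 2] and identifies the statement that replaces it.

Section II reviews related work and Section III gives the model. Section IV presents the attack and the theorems, Section V illustrates them, and Section VI concludes. All proofs are in Section VII.

## II. Related Work

Earlier work falls into two main categories.

The first concerns Byzantine-resilient optimization. Blanchard et al. [2] prove almost sure convergence when the gradient dominates the noise everywhere, and interpret this as reaching a flat region. Yang et al. [1] state convergence to that region without the domination hypothesis. Most later non-convex guarantees concern averages over iterations or a fraction of the iterates [5], [6]. In the strongly convex case, bounding the gradient through the function value costs a factor $\sqrt\kappa$; such a factor appears, for example, in [7, Table 1]. Gaucher et al. [8] treat robust aggregation as optimization with inexact gradients, which is also our viewpoint.

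The second concerns biased stochastic approximation. The closest work is that of Tadić and Doucet [4], who obtain the two non-convex bounds in the table. They combine differential inclusions [9] with Yomdin's quantitative Sard theorem [10] and the Łojasiewicz inequality [11]. Our Lemma 1 and our bound on the oscillation of $F$ follow their approach. The two-thirds inequality and the matching examples are new. Bolte et al. [12] obtain power bounds, with problem-dependent exponents, for non-smooth semialgebraic objectives.

We also build on several other ideas. Our $C^p$ examples are a quantitative form of Whitney's construction [13]. That Whitney-type functions can produce non-critical recurrence is known [14], so the novelty in the last row of the table is its realization by a Byzantine worker. Our quintic uses the angle doubling behind Nesterov's Chebyshev–Rosenbrock function [15]. Our convex argument is related to last-iterate analyses of the subgradient method [16]–[18], which concern function values and have no adversarial bias.

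## III. System Model and Problem Statement

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|F\|_{C^p}$ for the supremum of the derivatives of orders $0,\dots,p$. The order $p$ is an integer. The positive constants $c,C$ may change from line to line.

There are $m$ workers, of which a fixed set of $q<m/2$ is Byzantine. In iteration $k$, the server aggregates the messages into a vector $A_k$ and sets
$$w_{k+1}=w_k-\eta_kA_k .$$
Let $e_k=A_k-\nabla F(w_k)$ and $t_k=\sum_{i<k}\eta_i$. Let $\mathcal F_k$ be the history before the messages of iteration $k$.

**Assumption 1 (Objective and step-sizes).** The gradient of $F:\mathbb R^d\to\mathbb R$ is locally Lipschitz. The step-sizes are positive and deterministic, with $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$.

**Assumption 2 (Honest workers).** Given $\mathcal F_k$, each honest message has mean $\nabla F(w_k)$ and variance at most $\sigma^2$ in every coordinate.

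**Definition 1 (Bias level).** A run has *bias level* $\varepsilon>0$ if, for every $T>0$,
$$\Big\|\sum_{k=n}^{l-1}\eta_ke_k\Big\|\le\varepsilon(t_l-t_n)+o(1)\qquad(n\to\infty),$$
uniformly over $l\ge n$ with $t_l-t_n\le T$.

Suppose that $e_k$ is the sum of a vector of norm at most $\varepsilon$ and a martingale difference with locally bounded conditional variance. By martingale convergence, almost every bounded run then has bias level $\varepsilon$. Our upper bounds therefore apply to biased SGD in general.

The LICM rule [1] has a parameter $\gamma\ge1$. It computes the coordinate-wise median $u_k$ and averages the messages $g$ that satisfy
$$\big|[g-u_{k-1}]_j\big|\le\gamma\big|[u_k-u_{k-1}]_j\big|\quad\text{for all }j.$$
It returns $u_0$ in iteration $0$. The rule in [1] is undefined when no message passes, and we let it return $u_k$ in that case.

**Proposition 1.** Let $\varepsilon_0=\sigma\sqrt{2d(m-q)/(m-2q)}$. Under Assumptions 1–2 and any attack, almost every bounded run has bias level $\varepsilon_0$ for the coordinate-wise median, and $(3+2\gamma)\varepsilon_0$ for LICM.

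Our problem is to find the largest possible $G_\infty$ on a bounded run with bias level $\varepsilon$.

## IV. Sharp Laws for the Limiting Gradient

### A. The Loop Attack

**Definition 2 (Trajectories and loops).** An *$\varepsilon$-trajectory* is a locally Lipschitz curve that satisfies
$$\dot w=-\nabla F(w)-b(t),\qquad\|b(t)\|\le\varepsilon,$$
almost everywhere. It is an *$(\varepsilon,G)$-loop* if it is defined on a compact interval and

- its control $b$ has bounded variation;
- it starts and ends at a point $w^\circ$ with $\|\nabla F(w^\circ)\|<\varepsilon$;
- it passes through a point with $\|\nabla F\|\ge G$.

**Definition 3 (Symmetric rule).** Let $A(X,X')$ be a measurable function of the current messages $X=(x_1,\dots,x_m)$ and the previous messages $X'$. We call it *symmetric* if

- it is invariant under relabeling the workers;
- $A(\lambda X+v,\lambda X'+v)=\lambda A(X,X')+v$ for all real $\lambda\ne0$ and all $v\in\mathbb R^d$, where $v$ is added to every message;
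- $\|A(X,X')\|\le C\sum_i\|x_i\|$.

In iteration $0$, any memoryless symmetric rule may be used.

Examples are the mean, the coordinate-wise and geometric medians, the trimmed mean, Krum (with ties averaged) and LICM.

Let $Z,Z'$ be independent $m$-tuples of independent standard Gaussian vectors, and write $\theta^{(1)}=(\theta,0,\dots,0)$. Define
$$\beta(\theta)=\mathbb E\,A(Z+\theta^{(1)},Z'+\theta^{(1)}).$$
We will show that $\beta$ has a smooth local inverse on a closed ball of some radius $c_A>0$ about the origin. Given a loop with $\varepsilon\le c_A\sigma$, worker 1 proceeds as follows.

---

**Algorithm 1: The Loop Attack.**

**Initialization:**

1. Fix $r\in(0,1)$ such that $\|\nabla F(w)\|+r\le\varepsilon$ whenever $\|w-w^\circ\|\le r$. Let $n=0$.

**Main Loop:**

2. If $\|w_n-w^\circ\|>r$, behave honestly from now on.
3. Let $y(t)$ move from $w_n$ to $w^\circ$ at constant velocity in unit time, follow the loop, and then rest at $w^\circ$. Put $b(t)=-\nabla F(y(t))-\dot y(t)$.
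4. In iteration $k\ge n$, put $b_k=b(t_k-t_n)$. Send an honest stochastic gradient plus $\sigma\beta^{-1}(b_k/\sigma)$.
5. At the first $k$ for which $y(t_k-t_n)$ has completed the loop, set $n\leftarrow k$ and return to Step 2.

---

### B. Main Theoretical Results

We begin with three lemmas. The first passes from SGD to continuous time.

**Lemma 1 (Limit trajectories).** Consider a bounded run with bias level $\varepsilon$, and let $\mathcal L$ be its set of limit points.

(i) Every point of $\mathcal L$ lies on an $\varepsilon$-trajectory $\mathbb R\to\mathcal L$.

(ii) Every number strictly between $\liminf F(w_k)$ and $\limsup F(w_k)$ equals $F(w)$ for some $w\in\mathcal L$ with $\|\nabla F(w)\|\le\varepsilon$.

(iii) $\liminf\|\nabla F(w_k)\|\le\varepsilon$.

Part (iii) is the valid part of the flat-region picture. The next lemma looks backwards in time from a given point. Under convexity, it says that each doubling of the time scale gains the attacker only a fixed multiple of $\varepsilon^2$.

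**Lemma 2 (Monotonicity formula).** Let $g,v:[0,T]\to\mathbb R^d$ be bounded and measurable, with $\|g-v\|\le\varepsilon$. Put
$$x(\tau)=\int_0^\tau v,\qquad f(\tau)=\int_0^\tau\langle g,v\rangle,\qquad W(\tau)=\frac{2f(\tau)}{\tau}-\frac{\|x(\tau)\|^2}{\tau^2}.$$
If $f\le\langle g,x\rangle$ almost everywhere, then $W(\tau)+\frac{\varepsilon^2}{2}\ln\tau$ is non-decreasing.

Without convexity, a Lipschitz gradient shows that a gradient of size $G$ costs a loss decrease of order $G^2$. This leads to the exponent $1/2$. A bounded third derivative gives more, because a gradient cannot both appear quickly and disappear quickly.

**Lemma 3 (Two-thirds inequality).** Let $F\in C^3$ and $L,M>0$. Let $w$ be an $\varepsilon$-trajectory on $\mathbb R$ along which $\|\nabla^2F\|\le L$, $\|\nabla^3F\|\le M$, and $F$ varies by at most $H$. If $\|\nabla F(w(t))\|$ attains its maximum $G$, then
$$G\le5\max\big\{(MH^2)^{1/3},\ (L^2\varepsilon^2/M)^{1/3},\ \varepsilon\big\}.$$

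We can now state the convex law.

**Theorem 1 (Convex objectives).** Let $F$ be convex with an $L$-Lipschitz gradient.

(i) Suppose a run has bias level $\varepsilon$ and eventually stays in a set of diameter $D$. With $\Lambda=\max\{1,LD/\varepsilon\}$,
$$G_\infty^2\le\varepsilon^2\Big(\tfrac12\ln\Lambda+\tfrac12\ln(12+\ln\Lambda)+6\Big).$$
If $F$ is $\mu$-strongly convex and $\kappa=L/\mu$, one may take $\Lambda=2\kappa$.

(ii) Let $w_{k+1}=w_k-\eta(\nabla F(w_k)+b_k)$, with a constant step-size $\eta\le1/L$ and $\|b_k\|\le\varepsilon$. Put $\Delta=F(w_0)-\inf F$. For every $T\ge1$,
$$\|\nabla F(w_T)\|^2\le\frac{2\Delta}{\eta T}+\varepsilon^2\Big(1+\tfrac12\ln T\Big).\tag{1}$$
If $F$ is $\mu$-strongly convex, $\eta=1/L$ and $T\ge\lceil\kappa\rceil$, then
$$\|\nabla F(w_T)\|^2\le2\mu\Delta\,e^{-(T-\lceil\kappa\rceil)/\kappa}+\varepsilon^2\Big(2+\tfrac12\ln\lceil\kappa\rceil\Big).\tag{2}$$

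(iii) For every $\varepsilon>0$ and all large $\kappa$, some strongly convex objective with condition number $\kappa$, in dimension $O(\ln^2\kappa)$, has an $(\varepsilon,G)$-loop with
$$G^2\ge\varepsilon^2\Big(\tfrac12\ln\kappa-\ln\ln\kappa-O(1)\Big).$$
The coefficient $\frac12$ in (1) is also optimal.

For non-convex objectives, the amplification of the bias is polynomial.

**Theorem 2 (Non-convex upper bounds).** Let $d\ge2$ and $\varepsilon\le1$. Suppose a run has bias level $\varepsilon$ and eventually stays in a closed ball $Q$.

(i) If $F\in C^p$ with $p>d$, then
$$G_\infty\le K\varepsilon^{\frac23\cdot\frac{p-d}{p-1}},$$
where $K$ depends only on $p$, $d$, $Q$ and a bound on the $C^p$ norm of $F$ near $Q$.

(ii) If $F$ is real analytic near $Q$, then $G_\infty\le K\varepsilon^{2/3}$, where $K$ depends on $F$ and $Q$.

**Theorem 3 (Matching loops).** Let $d\ge2$ and $p\ge3$. In (i)–(iii), $F$ has $\|F\|_{C^p}\le1$. Its support and its loops lie in a fixed ball, and this ball and $c$ depend only on $p,d$.

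(i) If $p>d$, then for every small $\varepsilon$ some $F$ has an $\big(\varepsilon,\,c\,\varepsilon^{\frac23\cdot\frac{p-d}{p-1}}\big)$-loop. A single $F$ achieves this for all small $\varepsilon$, up to a power of $\ln(1/\varepsilon)$.

(ii) If $p=d$, then for every small $\varepsilon$ some $F$ has an $\big(\varepsilon,\,c\ln^{-2d/3}(1/\varepsilon)\big)$-loop.

(iii) If $p<d$, a single $F$ has an $(\varepsilon,c)$-loop for every $\varepsilon>0$.

(iv) For $n\ge3$, the polynomial $x^3-3xy^n$ has an $\big(\varepsilon,\,c_n\varepsilon^{2n/(3n-2)}\big)$-loop in $[-1,1]^2$ for every small $\varepsilon$.

(v) For $n\ge2$, some quintic polynomial in $2n+1$ variables, with coefficients at most $5$ in absolute value, has a $(2^{3-n},3)$-loop in $[-1,1]^{2n+1}$.

By (iv), no exponent above $2/3$ holds for all polynomials in the plane. By (v), the constant in Theorem 2(ii) can be exponential in $d$ even at fixed degree. The next theorem turns each loop into an actual run of SGD.

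**Theorem 4 (One attacker suffices).** Let $A$ be a symmetric rule, and let the honest gradient noise be i.i.d. $N(0,\sigma^2I)$. Suppose $F$ has an $(\varepsilon,G)$-loop with $\varepsilon\le c_A\sigma$, and let $w_0=w^\circ$. Under Algorithm 1, with probability at least
$$1-C\Big(\sum_k\eta_k^2\Big)^{1/2},$$
the iterates stay within distance $2$ of the loop and $G_\infty\ge G$. The constant $C$ does not depend on the step-sizes.

When $A$ is the mean, the conditional bias in this attack is exactly $b_k$, whose norm is at most $\varepsilon$. The loops thus give lower bounds in the ordinary model of biased SGD, including the constant in Theorem 1.

**Corollary 1 (The flat region of LICM and the median).** Fix $d\ge2$, $\gamma$, $m$ and $q\ge1$ with $2q+1<m$. Use LICM or the coordinate-wise median.

(i) Let $p>d$. Consider objectives with $\|F\|_{C^p}\le1$ and runs confined to a sufficiently large fixed ball. Under Assumptions 1–2, the best almost sure bound on $G_\infty$ is $\Theta\big(\sigma^{\frac23\cdot\frac{p-d}{p-1}}\big)$ as $\sigma\to0$.

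(ii) Theorem 2 of [1] is false in every dimension $d\ge2$. For $d\ge4$, its assumptions imply no bound on $G_\infty$ that vanishes with $\sigma$.

## V. Numerical Illustrations

The following numbers are evaluations of our formulas, not simulations.

1. *Convex objectives.* For $\kappa=10^6$, (2) bounds the limiting gradient by $2.99\,\varepsilon$. The standard bound is $1000\,\varepsilon$.
2. *Two variables.* For $x^3-3xy^{10}$, a bias of $4\times10^{-13}$ produces recurring gradients $750$ times as large.
3. *High dimension.* For the quintic with $d=101$, a bias below $10^{-14}$ produces recurring gradients of norm $3$.

The non-convex attacks are slow. Every $\varepsilon$-trajectory satisfies $\frac{d}{dt}F\le\varepsilon^2/4$, so raising the loss by $H$ takes time at least $4H/\varepsilon^2$. This is why the excursions do not contradict time-averaged guarantees.

## VI. Conclusion

We determined how much SGD can amplify an adversarial bias in its last iterate. Convexity limits the amplification to $(1+o(1))\sqrt{\frac12\ln\kappa}$. Without convexity, the limiting gradient follows a two-thirds power law that degrades with the dimension, and one Byzantine worker attains it.

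Our lower bounds concern the SGD recursion with a persistent bias. They do not apply to methods that select an iterate or that remove the bias using long histories. In the borderline case $p=d$ we exclude every power law, but the exact rate remains open.

## VII. Supplementary Material

### A. Proofs of the Proposition and the Lemmas

*Proof of Proposition 1.* Put $U_k=\|u_k-\nabla F(w_k)\|$. In each coordinate, at least $m/2$ messages are at least as far from the true gradient as the median is. At least $m/2-q$ of these are honest. Summing squared errors gives
$$\mathbb E[U_k^2\mid\mathcal F_k]\le\frac{(m-q)d\sigma^2}{m/2-q}=\varepsilon_0^2.$$
The martingale differences $U_k-\mathbb E[U_k\mid\mathcal F_k]$, weighted by $\eta_k$ or by $\eta_{k+1}$, therefore have almost surely convergent sums. Since $\mathbb E[U_k\mid\mathcal F_k]\le\varepsilon_0$, the claim for the median follows.

For LICM, the screening rule gives $\|A_k-u_{k-1}\|\le\gamma\|u_k-u_{k-1}\|$. On a bounded run it follows, as in [1], that
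$$\|e_k\|\le(2+\gamma)U_k+(1+\gamma)U_{k-1}+C\|w_k-w_{k-1}\|.$$
In particular, $\|w_k-w_{k-1}\|\le C\eta_{k-1}(1+U_{k-1}+U_{k-2})$. Hence $\sum\eta_k\|w_k-w_{k-1}\|<\infty$ on almost every bounded run. Summing the displayed bound with weights $\eta_k$ gives the bias level $(3+2\gamma)\varepsilon_0$. ∎

*Proof of Lemma 1.* Let $\bar w$ be the piecewise linear curve with $\bar w(t_k)=w_k$. Definition 1 implies that $\|w_{k+1}-w_k\|\to0$. It also implies that, as $t\to\infty$,
$$\Big\|\bar w(t+s')-\bar w(t+s)+\int_s^{s'}\nabla F(\bar w(t+u))\,du\Big\|\le\varepsilon|s'-s|+o(1),$$
uniformly for bounded $s,s'$. The shifts $\bar w(t+\cdot)$ are thus asymptotically equicontinuous. By the Arzelà–Ascoli theorem, every sequence of shifts with $t\to\infty$ has a locally uniformly convergent subsequence. The limit lies in $\mathcal L$ and satisfies the same inequality without $o(1)$, so it is an $\varepsilon$-trajectory. This proves (i).

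Along any $\varepsilon$-trajectory,
$$\tfrac{d}{dt}F(w)\le-\|\nabla F\|\big(\|\nabla F\|-\varepsilon\big).\tag{3}$$
Let $\liminf F(w_k)<a<a'<\limsup F(w_k)$. There are arbitrarily late intervals on which $F(\bar w)$ starts at $a$, stays at least $a$, and ends at $a'$. By asymptotic equicontinuity, their lengths are bounded below by some $\tau>0$. A limit of the corresponding shifts has $F(w(0))=a$ and $F(w(t))\ge a$ on $[0,\tau]$. By (3), $\|\nabla F(w(0))\|\le\varepsilon$, which proves (ii).

For (iii), apply (i) and (3) at a minimizer of $F$ on the compact set $\mathcal L$. ∎

*Proof of Lemma 2.* Put $V=x/\tau$. The function $W$ is locally Lipschitz on $(0,T]$. Almost everywhere,
$$\begin{aligned}
\tfrac\tau2W'&=\langle g,v\rangle-f/\tau-\langle V,v\rangle+\|V\|^2\\
&\ge\langle g-V,\,v-V\rangle\\
&=\big\|\tfrac{g+v}2-V\big\|^2-\tfrac14\|g-v\|^2\ \ge\ -\tfrac{\varepsilon^2}{4}.\qquad∎
\end{aligned}$$

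*Proof of Lemma 3.* We may assume that $G\ge\varepsilon$ and that the maximum occurs at $t=0$. Then $\|\dot w\|\le2G$. Put
$$g=\nabla F(w),\qquad J=\nabla^2F(w),\qquad u=\tfrac12\|g\|^2,\qquad v=\langle g,Jg\rangle.$$
Since $\dot g=-J(g+b)$, we have $|\dot u+v|\le LG\varepsilon$ and
$$\dot v=-2\|Jg\|^2-2\langle Jg,Jb\rangle+\nabla^3F[g,g,\dot w]\le\tfrac12L^2\varepsilon^2+2MG^3=:B.$$
Thus $v(s)-v(-s)\le2Bs$ for $s\ge0$, and so
$$u(\tau)+u(-\tau)-G^2=\int_0^\tau\big(\dot u(s)-\dot u(-s)\big)\,ds\ge-B\tau^2-2LG\varepsilon\tau.$$
On the other hand, (3) gives $\frac{d}{dt}F\le-u+\varepsilon^2/2$, so $\int_{-T}^Tu\le H+\varepsilon^2T$. Averaging the last display over $\tau\in[0,T]$ yields
$$G^2\le H/T+\varepsilon^2+LG\varepsilon T+BT^2/3.$$
With $T=(2MG)^{-1/2}$, this becomes
$$\tfrac23G^2\le H\sqrt{2MG}+\varepsilon^2+L\varepsilon\sqrt{\frac G{2M}}+\frac{L^2\varepsilon^2}{12MG}.$$
One of the four terms on the right is at least $G^2/6$. Each of the four cases gives the claimed bound. ∎

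### B. Proofs of the Main Results

*Proof of Theorem 1.* **(i)** Write $G=G_\infty$ and assume $G\ge\varepsilon$. By Lemma 1, there is an $\varepsilon$-trajectory in $\mathcal L$ whose gradient norm attains its maximum $G$ at time $0$. Put $g(\tau)=\nabla F(w(-\tau))$ and $v(\tau)=-\dot w(-\tau)$. In the notation of Lemma 2,
$$x(\tau)=w(-\tau)-w(0),\qquad f(\tau)=F(w(-\tau))-F(w(0)).$$
Convexity gives $\langle g(0),x\rangle\le f\le\langle g,x\rangle$, so the lemma applies.

Let $\tau_0=\varepsilon/(LG)$. Since $\|g(\tau)-g(0)\|\le2LG\tau$, we have $\|x(\tau_0)/\tau_0-g(0)\|\le2\varepsilon$. The lower bound on $f$ then gives
$$W(\tau_0)\ge G^2-\|x(\tau_0)/\tau_0-g(0)\|^2\ge G^2-4\varepsilon^2.$$
Let $\tau_1=\Lambda G/(L\varepsilon)\ge\tau_0$. Then $W(\tau_1)\le2GD/\tau_1\le2\varepsilon^2$.

Put $R=G^2/\varepsilon^2$, so that $\tau_1/\tau_0=\Lambda R$. Lemma 2 gives
$$R\le6+\tfrac12\ln\Lambda+\tfrac12\ln R.$$
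Using $\ln R\le R$, we get $R\le12+\ln\Lambda$. Substituting this into the right side proves the bound.

If $F$ is strongly convex with minimizer $w^*$, then $\frac d{dt}\|w-w^*\|\le-\mu\|w-w^*\|+\varepsilon$. A bounded trajectory on $\mathbb R$ therefore stays within $\varepsilon/\mu$ of $w^*$, and the argument applies with $D=2\varepsilon/\mu$.

**(ii)** Put
$$g_k=\nabla F(w_k),\qquad y_k=w_k-\eta g_k,\qquad\phi_k=F(w_k)-\tfrac\eta2\|g_k\|^2.$$
By [19, Theorem 2.1.5] and $\eta\le1/L$,
$$F(w_l)\ge F(w_k)+\langle g_k,w_l-w_k\rangle+\tfrac\eta2\|g_l-g_k\|^2.$$
This rearranges to
$$\phi_l\ge\phi_k+\langle g_k,y_l-y_k\rangle\qquad\text{for all }k,l.\tag{4}$$
We also have $y_{k-1}-y_k=\eta(g_k+b_{k-1})$, and smoothness gives $\phi_k\ge F(y_k)\ge\inf F$.

For $\tau\in[j,j+1)$ with $0\le j<T$, set $g(\tau)=g_{T-j}$ and $v(\tau)=g_{T-j}+b_{T-j-1}$. Then $x(j)=(y_{T-j}-y_T)/\eta$. Applying (4) to consecutive indices, and then to the indices $T-j$ and $T$, gives
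$$f(j)\le(\phi_{T-j}-\phi_T)/\eta\le\langle g_{T-j},x(j)\rangle\qquad(0\le j\le T).$$
The difference $\langle g,x\rangle-f$ is constant on each $[j,j+1)$, so Lemma 2 applies. Since
$$W(1)=\|g_T\|^2-\|b_{T-1}\|^2\qquad\text{and}\qquad W(T)\le\frac{2\Delta}{\eta T},$$
we obtain (1).

For $\eta=1/L$, smoothness gives $F(w_{k+1})\le F(w_k)-(\|g_k\|^2-\varepsilon^2)/(2L)$. Under strong convexity this implies
$$F(w_k)-\inf F\le e^{-k/\kappa}\Delta+\varepsilon^2/(2\mu).$$
Applying (1) to the last $\lceil\kappa\rceil$ steps gives (2).

**(iii)** We push the coordinates away from the minimizer at different time scales, so that all of them are still displaced at time $0$. Let $a=1/\ln\kappa$ and
$$\delta^2=\varepsilon^2\,\frac{1-e^{-2a}}{4(1+a)^2},\qquad\tau_i=\frac a{4\mu}e^{-(i-1)a}.$$
Let $n$ be the largest index with $\tau_n\ge2/(a(L-\mu))$. Then $n\ge a^{-1}\ln(a^2(\kappa-1)/8)$ and $n=O(\ln^2\kappa)$. Define
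$$F(y)=\sum_{i=1}^nh(y_i)+\frac\mu2\|y\|^2,$$
where $h'(s)$ is $(L-\mu)s$ clipped to $[-\delta,\delta]$. This function is $\mu$-strongly convex and has an $L$-Lipschitz gradient.

Start at $y=0$ at time $-\tau_1$. Use the control $b=-\pi$, where
$$\pi_i(t)=2(1+a)\delta\,\frac{|t|}{\tau_i}\,\mathbf 1\{-\tau_i\le t\le0\}.$$
Summing a geometric series gives $\|\pi(t)\|\le\varepsilon$.

Coordinate $i$ is zero until time $-\tau_i$. Afterwards, $0\le y_i\le\int\pi_i=(1+a)\delta\tau_i$, so $\mu y_i\le a\delta/2$. Since $h'\le\delta$,
$$y_i(0)\ge(1+a)\delta\tau_i-(1+a/2)\delta\tau_i\ge\frac\delta{L-\mu}.$$
Every partial derivative is therefore at least $\delta$ at time $0$, and
$$\|\nabla F(y(0))\|^2\ge n\delta^2\ge\varepsilon^2\big(\tfrac12\ln\kappa-\ln\ln\kappa-O(1)\big).$$
To close the loop, use $b=0$ until $y$ is very close to $0$, and then move slowly to $0$ along a segment.

For the optimality of (1), take $\mu=0$, $\eta=1/L$, $a=1/\ln T$ and $\tau_i=(T/L)e^{-(i-1)a}$. Define $\delta$, $n$ and $\pi$ as above, so that $n\ge a^{-1}\ln(aT/2)$. Start at $0$, and let $b_k$ be the average of $-\pi$ over the $k$-th time step. Coordinate $i$ is active for at most $L\tau_i+1$ steps, and the gradient lowers it by at most $\delta/L$ in each. Its final value is thus at least $a\delta\tau_i-\delta/L\ge\delta/L$. Hence $\Delta=0$ and
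$$\|\nabla F(w_T)\|^2=n\delta^2\ge\big(\tfrac12-o(1)\big)\varepsilon^2\ln T.\qquad∎$$

*Proof of Theorem 2.* Let $H=\limsup F(w_k)-\liminf F(w_k)$. By Lemma 1(ii), $H$ is at most the Lebesgue measure of
$$V_\varepsilon=\{F(w):w\in Q,\ \|\nabla F(w)\|\le\varepsilon\}.$$

For $F\in C^p$, Yomdin's theorem [10] covers $V_\varepsilon$ by at most $C\varepsilon^{-d/(p-1)}$ intervals of length $\varepsilon^{p/(p-1)}$. Here $C$ depends only on $p$, $d$, $Q$ and the $C^p$ bound. Hence $H\le C\varepsilon^{(p-d)/(p-1)}$.

For analytic $F$, the Łojasiewicz inequality [11] gives each $z\in Q$ a neighborhood on which $|F(w)-F(z)|\le C_z\|\nabla F(w)\|$. A finite cover of $Q$ then gives $H\le C\varepsilon$.

In both cases $F\in C^3$ near $Q$. Take a point of $\mathcal L$ where $\|\nabla F\|$ is largest, and apply Lemma 3 to the trajectory through it given by Lemma 1(i). This yields $G_\infty\le C(H+\varepsilon)^{2/3}$, which proves both claims. ∎

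*Proof of Theorem 3.* **Step 1: A criterion for loops.** Call a segment from $P$ to $P'$, with unit direction $e$, a *cliff* if two conditions hold along it:

- $\langle\nabla F,e\rangle\le0$;
- the component $(\nabla F)^\perp$ orthogonal to $e$ has norm below $\varepsilon$.

Suppose a path in the open set $\{\|\nabla F\|<\varepsilon\}$ joins $P'$ to $P$. Then some loop contains the cliff. Indeed, the control $b=-(\nabla F)^\perp-ce$ traverses the cliff in finite time, and it is admissible for small $c>0$. The return path can be made polygonal. It is traversed at a small constant speed by $b=-\nabla F-\dot w$. These controls are piecewise Lipschitz.

**Step 2: Polynomials.** Let $F(x,y)=x^3-3xY(y)$. Suppose that, along some path, $Y$ increases from $0$ to $\delta^2$ while $\|\nabla Y\|\le s$.

The two branches $x=\pm\sqrt Y$ meet at $Y=0$. On them, $\partial_xF=0$ and $\|\nabla_yF\|\le3\delta s$. Above the endpoint of the path, the segment $-\delta\le x\le\delta$ is a cliff for $\varepsilon=4\delta s$, and $|\partial_xF|=3\delta^2$ at its midpoint. So $F$ has a $(4\delta s,3\delta^2)$-loop.

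For (iv), take $Y=y^n$ on $[0,t]$. This gives a $(4nt^{3n/2-1},3t^n)$-loop for every $t\in(0,1]$.

For (v), let $y=(z_1,\dots,z_n)\in\mathbb C^n=\mathbb R^{2n}$ and
$$Y=\tfrac12(3-|z_1|^2)\operatorname{Im}z_1+\operatorname{Re}z_1\sum_{j=1}^{n-1}2^{-j}\operatorname{Im}\big(z_{j+1}\bar z_j^{\,2}\big).$$
Write $z_j=r_je^{i\varphi_j}$, and follow the path $r_j=1$, $\varphi_j=2^{j-1}t$ for $0\le t\le\pi/2$. Along it, $Y=\sin t$ and all radial derivatives vanish. For $j<n$, the derivative in $\varphi_j$ is $(2^{1-j}-2\cdot2^{-j})\cos t=0$. The derivative in $\varphi_n$ is $2^{1-n}\cos t$. We may therefore take $\delta=1$ and $s=2^{1-n}$.

**Step 3: Ramps.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$. A *ramp* is a function $f:\mathbb R^d\to[0,1]$ such that $f-\chi(x_1)$ is compactly supported in $(0,1)^d$. It has *slope at most $s$* if some path in $[0,1]^d$, along which $\|\nabla f\|\le s$, joins the centers of the faces $x_1=0$ and $x_1=1$. We describe an operation that lowers the slope.

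Given a gap $\rho\le1/100$, put $N=3^d$ and $\lambda=(1-4\rho)/3$. Place $N$ closed cubes of side $\lambda$ in a regular grid in the unit cube, at distance $\rho$ from their neighbors and from the boundary. They form $3^{d-1}$ rows parallel to the $x_1$-axis.

Order the rows so that consecutive rows are adjacent. Traverse them in alternating directions, starting from left to right. This numbers the cubes $Q_1,\dots,Q_N$. Since the number of rows is odd, the traversal ends on the right. Let $T_j$ map $Q_j$ onto the unit cube by translation and scaling, with a reflection in $x_1$ on the rows traversed from right to left.

For $1\le j<N$, join the center of the exit face of $Q_j$ to the center of the entry face of $Q_{j+1}$ by an arc $\Gamma_j$. Within a row, this is a segment. Between rows, it is a rectangular U-turn extending $\rho/2$ beyond the faces. Let $\Gamma_0$ and $\Gamma_N$ be the segments parallel to the $x_1$-axis that join the first and last face centers to the left and right faces of the unit cube.

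Assign a smooth function on $\mathbb R^d$ to each of these closed pieces:

| Piece | Function |
|---|---|
| $\mathbb R^d\setminus(0,1)^d$ | $\chi(x_1)$ |
| $Q_j$ | $\big(j-1+\chi([T_jx]_1)\big)/N$ |
| $\Gamma_j$ | $j/N$ |

Disjoint pieces are at least $\rho/2$ apart. If two pieces touch, one of them is an arc, and their functions agree on the $\rho/5$-neighborhood of that arc.

Enumerate the pieces, and call their functions $h_\alpha$. Choose cutoffs $\psi_\alpha$ with values in $[0,1]$ that equal $1$ within $\rho/10$ of the piece, vanish beyond $\rho/5$, and satisfy $\|\psi_\alpha\|_{C^p}\le C\rho^{-p}$. Then
$$\Phi=\sum_\alpha h_\alpha\psi_\alpha\prod_{\alpha'<\alpha}(1-\psi_{\alpha'})$$
equals $h_\alpha$ near each piece and satisfies $\|\Phi\|_{C^p}\le C\rho^{-p}$.

Given a smooth ramp $f$, define a new function to be $(j-1+f\circ T_j)/N$ on $Q_j$ and $\Phi$ elsewhere. The definitions agree near $\partial Q_j$, so this is a smooth ramp. Its gradient vanishes on all the arcs and on the left and right faces.

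Start from $f_0=\chi(x_1)$ and iterate with gaps $\rho_1,\rho_2,\dots$. Let $s_k$ be the resulting bound on the slope of $f_k$, and let $M_k$ bound its derivatives of orders $1,\dots,p$. Then
$$s_k\le\frac{3^{1-d}}{1-4\rho_k}\,s_{k-1},\qquad M_k\le\max\Big\{C\rho_k^{-p},\ \frac{3^{p-d}}{(1-4\rho_k)^p}\,M_{k-1}\Big\}.\tag{5}$$

**Step 4: Adding a cliff.** Let $f$ be a ramp of slope at most $s$, and let $0<H\le1/2$. Put $\delta=(H/4)^{1/3}\le1/2$ and
$$P(y)=H/2+(y-3)^3-3\delta^2(y-3).$$
The critical points of $P$ are $3-\delta$ and $3+\delta$, with values $H$ and $0$ respectively.

In the following description of points, all coordinates after the second equal $1/2$. Fix a smooth compactly supported $\psi$ that equals $1$ near $[0,1]\times[5/2,7/2]$ and is supported in $\{-1<x_1<2,\ 2<x_2<4\}$. Define
$$F=Hf+\psi\cdot\big(P(x_2)-H\chi(x_1)\big).$$
The gradient of $F$ vanishes on the two polygonal paths
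$$(\tfrac12,3+\delta)\to(-1,3+\delta)\to(-1,\tfrac12)\to(0,\tfrac12),$$
$$(1,\tfrac12)\to(2,\tfrac12)\to(2,3-\delta)\to(\tfrac12,3-\delta).$$
Indeed, wherever $\psi$ is not locally equal to $0$ or $1$ on these paths, $P$ and $H\chi$ have equal values and zero gradients.

The ramp joins the two paths, with gradient at most $Hs$. The segment from $(\frac12,3-\delta)$ to $(\frac12,3+\delta)$ is a cliff, and its largest gradient is $3\delta^2$. By Step 1, $F$ has an $(\varepsilon,cH^{2/3})$-loop for every $\varepsilon>Hs$.

If $\|Hf\|_{C^p}\le C$, then $\|F\|_{C^p}\le C$. Multiplying by a fixed distant cutoff and a fixed constant gives compact support and $\|F\|_{C^p}\le1$.

**Step 5: Choosing the gaps.**

*Case $p>d$.* Take $\rho_k=3^{-k/p}/100$. The gaps are summable and $\rho_k^{-p}\le C3^{(p-d)k}$. Hence (5) gives
$$M_k\le C3^{(p-d)k},\qquad s_k\le C3^{(1-d)k}.$$
With $H=\frac12 3^{-(p-d)k}$, Step 4 gives a function $F_k$ with a $\big(C3^{-(p-1)k},\,c\,3^{-2(p-d)k/3}\big)$-loop. Choosing the least $k$ with $C3^{-(p-1)k}\le\varepsilon$ proves the first claim of (i).

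For the second claim, consider
$$\sum_kk^{-1-2p}F_k\big(k^2(x-a_k)\big),$$
where the bounded sequence $a_k$ makes the supports disjoint. This is possible because $\sum k^{-2}<\infty$. The $k$-th term has $C^p$ norm at most $1/k$, so the series converges in $C^p$. The rescaling multiplies both parameters of the $k$-th loop by $k^{1-2p}$, which costs only a power of $\ln(1/\varepsilon)$.

*Case $p=d$.* Use $k$ levels, all with gap $1/(100k)$. Then $M_k\le Ck^d$ and $s_k\le C3^{(1-d)k}$. Taking $H=k^{-d}/2$, with $k$ a large multiple of $\ln(1/\varepsilon)$, proves (ii).

*Case $p<d$.* Use the constant gap $1/(100p)$, so that $N\lambda^p\ge2$. For $k\ge1$, the difference $f_{k+1}-f_k$ equals $(f_k-f_{k-1})\circ T_j/N$ on $Q_j$ and vanishes elsewhere. Its $C^p$ norm therefore at least halves at each step, and $f_k$ converges in $C^p$ to a ramp $f$. The slope of $f$ is at most $s_k+\|f-f_k\|_{C^1}$ for every $k$, and this tends to $0$. Step 4 with $H=1/2$ proves (iii). ∎

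*Proof of Theorem 4.* **Step 1: Reachable biases.** The function $\Psi(Y)=\mathbb E\,A(Z+Y,Z'+Y)$ is smooth, since we may differentiate the Gaussian density under the integral. Equivariance with $\lambda=-1$ gives $\Psi(0)=0$, and translation equivariance then gives $\Psi(v,\dots,v)=v$. The $m$ partial derivatives of $\Psi$ at $0$ are equal by invariance under relabeling, and they sum to $I$. So $\beta(0)=0$ and $D\beta(0)=I/m$. The inverse function theorem now provides $c_A$.

**Step 2: The aggregate under attack.** We may alter $F$ beyond distance $3$ of the loop so that $\nabla F$ is bounded and Lipschitz. This does not change the run on the event constructed in Step 3. Put
$$\theta_k=\beta^{-1}(b_k/\sigma),\qquad d_k=\frac{\nabla F(w_k)-\nabla F(w_{k-1})}\sigma,$$
with $b_k=0$ once the attacker has stopped. The messages in iteration $k$ are $\nabla F(w_k)+\sigma Y_k$, where $Y_k=Z_k+\theta_k^{(1)}$ and the $Z_k$ are independent copies of $Z$. For $k\ge1$, equivariance gives
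$$e_k=\sigma A(Y_k,\,Y_{k-1}-d_k).$$

Define $h(\theta,v,X')=\mathbb E\,A(Z+\theta^{(1)},X'-v)$. For bounded $\theta$, this function is bounded and Lipschitz in $(\theta,v)$, uniformly in $X'$. To see this, move an increment of $v$ into the first argument by equivariance, differentiate the Gaussian density, and use the growth bound on $A$.

Now $\mathbb E[e_k\mid\mathcal F_k]=\sigma h(\theta_k,d_k,Y_{k-1})$. Replace the arguments $(\theta_k,d_k)$ by $(\theta_{k-1},0)$, and note that
$$\mathbb E\big[\sigma h(\theta_{k-1},0,Y_{k-1})\mid\mathcal F_{k-1}\big]=\sigma\beta(\theta_{k-1})=b_{k-1}.$$
We obtain
$$e_k=b_k+\xi_k+\zeta_{k-1}+r_k,\qquad\|r_k\|\le C\big(\|b_k-b_{k-1}\|+\|w_k-w_{k-1}\|\big).\tag{6}$$
Here $\xi_k=e_k-\mathbb E[e_k\mid\mathcal F_k]$ and $\zeta_k=\sigma h(\theta_k,0,Y_k)-b_k$ are martingale differences with bounded second moments. For $k=0$, set $\xi_0=e_0-b_0$, $\zeta_{-1}=r_0=0$ and $w_{-1}=w_0$. The single term $\xi_0$ also has a bounded second moment.

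**Step 3: Tracking the loop.** We may assume $S=\sum\eta_k^2\le1$. Define
$$\delta_n=\sup_{k\ge n}\eta_k+\sup_{l\ge n}\Big\|\sum_{k=n}^l\eta_k(\xi_k+\zeta_{k-1})\Big\|+\sum_{k\ge n}\eta_k\|w_k-w_{k-1}\|.$$
We have $\mathbb E\|w_k-w_{k-1}\|\le C\eta_{k-1}$. Together with martingale convergence and Doob's inequality, this gives
$$\delta_n\to0\ \text{ almost surely},\qquad\mathbb E\sup_n\delta_n\le C\sqrt S.$$

Consider a pass of Algorithm 1 that starts at index $n$. Its duration, the Lipschitz constant of $y$ and the variation of $b$ are bounded uniformly over all passes. Summing (6) and comparing with the integral equation for $y$ gives, throughout the pass,
$$\|w_l-y(t_l-t_n)\|\le C\sum_{k=n}^{l-1}\eta_k\|w_k-y(t_k-t_n)\|+C\delta_n.$$
By the discrete Grönwall inequality, the tracking error is at most $C'\delta_n$.

By Markov's inequality, the event $\{C'\sup_n\delta_n\le r\}$ has probability at least $1-C\sqrt S$. On this event, every pass ends within $r$ of $w^\circ$, so the attack continues forever. The iterates stay within $2r$ of the loop. Since $\delta_n\to0$, every point of the loop is a limit point of the iterates. Hence $G_\infty\ge G$. ∎

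*Proof of Corollary 1.* The upper bound in (i) follows from Proposition 1 and Theorem 2(i). The lower bound follows from Theorems 3(i) and 4, with $\varepsilon=c_A\sigma$ and $\eta_k=c/(k+1)$ for a sufficiently small $c$.

For (ii), multiply $x_1^3-3x_1x_2^3$ by a smooth compactly supported cutoff that equals $1$ on a large ball. With Gaussian noise and these step-sizes, Assumptions 1–6 of [1] hold. Theorems 3(iv) and 4 give $G_\infty\ge c\,\sigma^{6/7}$ with positive probability. For small $\sigma$, this exceeds the radius claimed in [1], which is a fixed multiple of $\sigma$. For $d\ge4$, Theorem 3(iii) with $p=3$ and Theorem 4 give $G_\infty\ge c$ with positive probability for every $\sigma>0$. ∎
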